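# ROBUST SYSTEM IDENTIFICATION: EXACT ERRORS FOR SHORT AND LONG TRAJECTORIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how accurately a stable linear system is learned from one trajectory by the robust least squares estimate (LSE), that is, least squares with a Schatten $q$-norm penalty. Existing guarantees, for this estimate and for the standard LSE, lose at least a constant factor and need a trajectory much longer than the dimension. We determine the error itself. For every finite $q$, its ratio to a deterministic quantity tends to one as the dimension grows. The convergence is uniform in the trajectory length, which may be any fixed fraction of the dimension or arbitrarily larger. This holds in Frobenius norm under martingale noise. Under Gaussian noise it also holds in operator norm, if $q=1$ or the radius is small. For $q=1$ we reduce the Frobenius error to explicit equations in the spectral density. These show that robustification can help or hurt, and give the exact threshold for a model family.

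## 1 INTRODUCTION

Models for control and forecasting are often fitted to a single record whose length is comparable to the number of measured variables. In this regime, the choice of estimator and of its tuning changes the error by constant factors. A useful theory has to resolve these factors.

The robust LSE of Anonymous (n.d.), cited below as [RSI], was designed for short records. Theorem 2 of [RSI] concerns a stable system with $n$ states and $m$ inputs, observed for $T$ steps. It bounds the operator-norm error by a multiple of $\epsilon\sqrt{\min\{n,m\}}$, for a radius $\epsilon=\widetilde{\mathcal O}(1/\sqrt T)$, after a burn-in time.

Sharper bounds are known for the standard LSE. Jedra & Proutiere (2020) obtain the optimal order under isotropic noise. Zhou & Tu (2026) match the scale of the central limit theorem, up to a constant in Frobenius norm and up to polylogarithmic factors in operator norm. These results do not cover $T<n+m$, and cannot decide whether the robust or the standard LSE is more accurate.

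We replace the upper bound by an asymptotic equality. Our contributions are the following.

i. We construct a deterministic counterpart of the robust LSE. For $q=1$, we compute its bias and variance for an arbitrary stable system.

ii. We prove that the two estimates have the same error up to a factor $1+o(1)$, with no burn-in when the normalized radius is bounded away from zero. In Frobenius norm, the noise assumptions are weaker than those of [RSI].

iii. We solve the case $A^\star=aI$ in closed form. When $T/n$ is large, a positive radius can reduce the error if $a^2<1/3$, and always increases it if $a^2>1/3$.

### FURTHER LITERATURE REVIEW

The exact risk of ridge regression is known for independent samples (Dobriban & Wager, 2018), and for correlated samples with noise independent of the regressors (Atanasov et al., 2024). In a dynamical system, the regressors are built from the noise. The resulting bias was computed to first order in fixed dimension by Pope (1990). Mikusheva & Sølvsten (2025) show that such feedback can make least squares inconsistent when regressors are numerous. Bachschmid-Romano & Opper (2015) predict learning curves for random couplings by the replica method. We know of no earlier exact error formula for general stable systems with $T$ proportional to the dimension.

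Several tools are borrowed. Fixed points of the form (6) describe sample covariance spectra in Wagner et al. (2012) and, for time series, in Liu et al. (2015). Replacing Gaussian variables by free ones follows Haagerup & Thorbjørnsen (2005) and Bandeira et al. (2023; 2024). We also use Lindeberg replacement (Chatterjee, 2006), a quadratic-form condition as in Bai & Zhou (2008), and approximation by trace polynomials (Jekel, 2020).

### NOTATION

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ for the operator, Frobenius and Schatten norms, and $|\cdot|$ for the Euclidean norm. The spectrum is $\operatorname{sp}$. The dilation of $X$ is $\begin{bmatrix}0&X\\X^*&0\end{bmatrix}$. Positive constants $c,C$ may change between lines. They depend only on the parameters $K,L,q$ of Section 4.1, unless stated otherwise.

## 2 PROBLEM STATEMENT

Let $d=n+m$, $z_t=(x_t;u_t)\in\mathbb R^d$ and $\theta^\star=[A^\star\ B^\star]$, with $A^\star$ strictly stable. We observe

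$$x_{t+1}=\theta^\star z_t+w_t,\qquad x_0=0,\qquad t=0,\dots,T-1. \tag{1}$$

Put $y_t=(x_{t+1};z_t)$, $\widehat\Omega=\frac1T\sum_ty_ty_t^\top$ and $\Omega^\star=\mathbb E\widehat\Omega$. The subscripts $x$ and $z$ label the blocks belonging to $x_{t+1}$ and $z_t$, and $\Gamma=\Omega^\star_{zz}$.

Let $\xi_t=(\Sigma_w^{-1/2}w_t;\Sigma_u^{-1/2}u_t)$ be the whitened noise. Then $y_t=\sum_{k\le t}H_k\xi_{t-k}$, where $(H_k)$ is the impulse response. Write $\Xi=T^{-1/2}[\xi_0\cdots\xi_{T-1}]$, and let $S$ be the $T\times T$ matrix with ones on its superdiagonal and zeros elsewhere. We have

$$\widehat\Omega=YY^\top,\qquad Y=\sum_{k\ge0}H_k\,\Xi\,S^k. \tag{2}$$

### 2.1 ROBUST LEAST SQUARES ESTIMATE

Let $G(\theta)=[I\ {-\theta}]^*[I\ {-\theta}]$. The robust LSE minimizes the worst value of $\operatorname{tr}(G(\theta)\Omega)$ over positive semidefinite $\Omega$ with $\|\Omega-\widehat\Omega\|_p\le\epsilon$. By Corollary 1 of [RSI], with $1/p+1/q=1$,

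$$\widehat\theta_T=\arg\min_\theta\ \operatorname{tr}(G(\theta)\widehat\Omega)+\epsilon\|I+\theta\theta^*\|_q. \tag{3}$$

Here we used $\|G(\theta)\|_q=\|I+\theta\theta^*\|_q$. The choice $\epsilon=0$ gives the standard LSE. We take $q<\infty$ and call $\mu=\epsilon n^{-1/p}$ the *normalized radius*.

## 3 DETERMINISTIC ROBUST LEAST SQUARES ESTIMATE

When $T$ is comparable to $d$, the matrix $\widehat\Omega$ is not close to $\Omega^\star$. A better substitute is obtained by driving the system with free noise.

We recall the construction from Nica & Speicher (2006). On the full Fock space over $\mathbb C^{dT}$, the creation operators satisfy $\ell(a)^*\ell(b)=a^\top b$ for real vectors $a,b$. Let $\ell_{it}$ correspond to the standard basis. The operators $s_{it}=\ell_{it}+\ell_{it}^*$ are *free semicircular* variables. The vacuum state $\tau$ is a faithful normal trace on the von Neumann algebra $\mathcal A$ that they generate. Their moments are given by Wick's formula restricted to noncrossing pairings.

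For matrices over $\mathcal A$, we apply $\tau$ entrywise and interpret $\operatorname{tr}X$ as $\operatorname{tr}\tau(X)$. This defines their Frobenius and Schatten norms.

Let $\Omega^{\rm f}=Y^{\rm f}Y^{{\rm f}*}$ be given by (2) with $\Xi^{\rm f}=T^{-1/2}(s_{it})$ in place of $\Xi$. Define $\Omega^{\rm per}$ in the same way, with $S$ replaced by the cyclic shift. Neither contains any randomness. Finally, set

$$M(\theta)=\frac{(I+\theta\theta^*)^{q-1}}{\big(n^{-1}\operatorname{tr}(I+\theta\theta^*)^q\big)^{1-1/q}},\qquad \varphi(\theta)=M(\theta)\theta.$$

**Theorem 1.** *Let $\Omega\succeq0$ be a matrix over $\mathbb C$ or $\mathcal A$ with $\Omega_{zz}+\mu I\succeq\alpha I$, where $\alpha>0$. Then (3), with $\Omega$ in place of $\widehat\Omega$, has a unique minimizer $\theta(\Omega)$. It satisfies $\|\theta(\Omega)\|\le\|\Omega\|/\alpha$ and*

$$\theta\,\Omega_{zz}+\mu\varphi(\theta)=\Omega_{xz}. \tag{4}$$

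Thus $\widehat\theta_T=\theta(\widehat\Omega)$. Its deterministic counterpart is

$$\theta^{\rm f}_T=\theta(\Omega^{\rm f}). \tag{5}$$

For $q=1$, the Frobenius error can be computed with ordinary matrices. Let $H(\omega)=\sum_kH_ke^{-ik\omega}$ and $\omega_j=2\pi j/T$ for $0\le j<T$. Write $F_j=\operatorname{Re}[H(\omega_j)H(\omega_j)^*]$ for the real part of the spectral density, and $f_j=(F_j)_{zz}$.

**Corollary 1.** *Let $q=1$ and let $\Omega^{\rm per}_{zz}+\epsilon I$ be invertible. The equations*

$$\lambda_j=\frac1{1+\operatorname{tr}(f_jQ)/T},\qquad \overline\Omega=\frac1T\sum_j\lambda_jF_j,\qquad Q=(\overline\Omega_{zz}+\epsilon I)^{-1} \tag{6}$$

*have a unique solution $Q\succ0$. With $\theta^\circ=\overline\Omega_{xz}Q$, the linear equation*

$$\Psi=\frac1{T^2}\sum_j\lambda_j^2\Big[\operatorname{tr}(G(\theta^\circ)F_j)+\operatorname{tr}(\Psi f_j)\Big]Qf_jQ \tag{7}$$

*has a unique solution, and*

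$$\|\theta(\Omega^{\rm per})-\theta^\star\|_F^2=\mathcal E_T(\epsilon):=\|\theta^\circ-\theta^\star\|_F^2+\operatorname{tr}\Psi. \tag{8}$$

The two terms in (8) are the squared bias and the variance. The center $\theta^\circ$ is the robust LSE for a moment matrix in which strongly excited frequencies are discounted. Unequal weights $\lambda_j$ can produce a bias even at $\epsilon=0$.

## 4 PERFORMANCE GUARANTEES

We now compare $\widehat\theta_T$ with $\theta^{\rm f}_T$.

### 4.1 ASSUMPTIONS

Fix $K,L\ge4$ and $q\in[1,\infty)$.

**A1.** $\sum_k\|(A^\star)^k\|\le K$ and $\|B^\star\|\le K$. The eigenvalues of $\Sigma_w$ and $\Sigma_u$ lie in $[1/K,K]$.

**A2.** $m\le Kn$ and $T\ge\max\{2,n/K\}$.

**A3.** In the order $u_0,w_0,u_1,w_1,\dots$, each whitened vector $\zeta$ has, conditionally on its predecessors, mean zero and identity covariance. Under the same conditioning, for all vectors $v$ and symmetric matrices $D$,

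$$\mathbb Ee^{v^\top\zeta}\le e^{K|v|^2/2},\qquad \operatorname{Var}(\zeta^\top D\zeta)\le K\|D\|_F^2.$$

**A4.** $0\le\mu\le L$, and either $\mu\ge1/L$ or $T\ge C_0d$. The constant $C_0=C_0(K)$ is fixed in Appendix A.4.

Assumption A3 includes independent sub-Gaussian coordinates. It also includes the noise model of [RSI], with exogenous inputs. There the covariance dominates the sub-Gaussian variance proxy, so $\zeta$ is isotropic and $1$-sub-Gaussian. For $D\succeq0$, a standard Gaussian $g$ and small $s\ge0$, the argument of Hsu et al. (2012) gives

$$\mathbb Ee^{s\zeta^\top D\zeta}=\mathbb Ee^{\sqrt{2s}\,g^\top D^{1/2}\zeta}\le\mathbb Ee^{sg^\top Dg}.$$

The first-order terms in $s$ agree, so $\operatorname{Var}(\zeta^\top D\zeta)\le2\|D\|_F^2$. Splitting a symmetric $D$ into positive and negative parts gives A3 with $K=4$.

A *word* of length $k$ is a product $W(\Omega)=D_0\Omega D_1\cdots\Omega D_k$. The $D_i$ are deterministic real matrices of norm at most one and dimensions at most $n+d$.

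**Proposition 1.** *(Moment matrices). Assume A1–A3. The constants below depend only on $K$.*

*(i) For $s\ge0$, with probability at least $1-e^{-s}$,*

$$\|\widehat\Omega-\Omega^\star\|\le C\big(\sqrt{(d+s)/T}+(d+s)/T\big).$$

*Call this event $\mathcal G$ when $s=d$. Moreover, $\|\Omega^{\rm f}-\Omega^\star\|$, $\|\Omega^{\rm per}-\Omega^\star\|$ and $\|\Omega^{\rm per}-\Omega^{\rm f}\|_F$ are at most $C\sqrt{d/T}$.*

*(ii) Every square word of length $k\le T$ satisfies*

$$n^{-1}\,\mathbb E\big[\mathbf 1_{\mathcal G}\,|\operatorname{tr}W(\widehat\Omega)-\operatorname{tr}W(\Omega^{\rm f})|\big]\le C^kn^{-1/4}.$$

*(iii) Suppose the $\xi_t$ are independent standard Gaussian vectors, and fix $k$. Let $\Pi$ be a combination of at most $k$ words of length at most $k$, with coefficients in $[-k,k]$. Then $\|\Pi(\widehat\Omega)\|-\|\Pi(\Omega^{\rm f})\|\to0$ in probability as $T\to\infty$, uniformly over $\Pi$ and over systems.*

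Our main result measures errors on the scale $r=\sqrt{d/T}+\mu$.

**Theorem 2.** *(Exact identification errors). Assume A1–A4 and let $\eta\in(0,1/2)$. There is $n_0=n_0(\eta,K,L,q)$, independent of $T$, such that for $n\ge n_0$ each of (a) and (b) holds with probability at least $1-\eta$.*

*(a) The Frobenius error satisfies*

$$\Big|\,\|\widehat\theta_T-\theta^\star\|_F^2-\|\theta^{\rm f}_T-\theta^\star\|_F^2\Big|\le\eta\,nr^2. \tag{9}$$

*For $q=1$, one may replace $\|\theta^{\rm f}_T-\theta^\star\|_F^2$ by $\mathcal E_T(\epsilon)$, and $n_0=\eta^{-C}$ suffices for this part.*

*(b) If the $\xi_t$ are independent standard Gaussian vectors, and either $q=1$ or $\mu\le c$, then*

$$\Big|\,\|\widehat\theta_T-\theta^\star\|-\|\theta^{\rm f}_T-\theta^\star\|\,\Big|\le\eta\,r. \tag{10}$$

*(c) In every dimension,*

$$\|\theta^{\rm f}_T-\theta^\star\|^2\ge\frac1n\|\theta^{\rm f}_T-\theta^\star\|_F^2\ge c\Big(\frac dT+\mu^2\frac{\|\theta^\star\|_F^2}n\Big). \tag{11}$$

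*Also, if $T\ge C(d+\log(1/\delta))$, then with probability at least $1-\delta$,*

$$\|\widehat\theta_T-\theta^\star\|\le C\Big(\sqrt{(d+\log(1/\delta))/T}+\epsilon n^{-1/p}\Big). \tag{12}$$

By (11), the bounds (9) and (10) give relative error $\mathcal O(\eta)$ whenever $\|\theta^\star\|_F^2\ge n/L$ or $\mu\le L\sqrt{d/T}$. The error of $\widehat\theta_T$ is then determined including its leading constant.

The restriction $\mu\le c$ in (b) excludes only radii for which the bound of [RSI] diverges with $n$. The elementary bound (12) removes the factor $\sqrt{\min\{n,m\}}$ from that bound and replaces $\epsilon$ by $\epsilon n^{-1/p}$.

For small $r$, the proof gives

$$\|\theta^{\rm f}_T-\theta^\star\|_F^2=\frac{\operatorname{tr}\Sigma_w\operatorname{tr}\Gamma^{-1}}T+\mu^2\|\varphi(\theta^\star)\Gamma^{-1}\|_F^2+\mathcal O(nr^3). \tag{13}$$

The first term is the scale of Zhou & Tu (2026), now with constant one. The second is the cost of robustness. If $\|\theta^\star\|_F^2\asymp n$ and $T\gg d$, a radius $\mu\asymp\sqrt{d/T}$ makes the robust LSE worse than the standard LSE by a constant factor.

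## 5 A SOLVABLE EXAMPLE

The experiments in [RSI] show smaller gains from robustness at larger spectral radius. The following family exhibits this effect exactly.

**Corollary 2.** *Let $m=0$, $A^\star=aI$ with $|a|<1$, $\Sigma_w=I$ and $q=1$. Assume A3, and let $n\to\infty$ with $n/T\to\gamma\in(0,\infty)$. For $h\in(0,1)$ with $\gamma h<1$, let $b$ be the unique root in $(-1,1)$ of*

$$a\big[1+b^2-\gamma h(1-b^2)\big]=b(1+a^2),$$

*and take the radius*

$$\epsilon=\frac{(1-h)\big[1+b^2-\gamma h(1-b^2)\big]}{h(1+a^2)(1-b^2)}.$$

*Then, in probability,*

$$\frac1n\|\widehat\theta_T-\theta^\star\|_F^2\to e(h,\gamma):=(hb-a)^2+\frac{\gamma h^2\big[(1+b^2)(1+h^2b^2)-4hb^2\big]}{1-b^2-\gamma h^2(1+b^2)}. \tag{14}$$

*For $\gamma$ sufficiently small in terms of $a$ and $K$, this also holds at $h=1$, which is the standard LSE. In that range, some positive radius has a smaller limiting error than the standard LSE if $a^2<1/3$. Every positive radius has a larger one if $a^2>1/3$.*

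Temporal dependence has a large effect here. For $a=0.8$ and $T=2n$, the value (14) tends to about $1.39$ as $\epsilon\downarrow0$. The central limit formula $\gamma(1-a^2)$ gives $0.18$. The formula $\gamma(1-a^2)/(1-\gamma)$ for independent Gaussian samples gives $0.36$.

## 6 CONCLUDING REMARKS

We have determined the error of the robust LSE, from trajectories shorter than the state dimension to arbitrarily long ones. The answer depends only on the dynamics, the noise covariances, the trajectory length and the tuning.

The exact statements require large $n$, and we have not optimized $n_0$. The operator-norm equality is proved only for Gaussian noise, and $q=\infty$ is not covered. Outside the regime of (13), we have reduced (5) to explicit matrix equations only for $q=1$ in Frobenius norm.

## REFERENCES

Anonymous. Robust system identification: Non-asymptotic guarantees and connection to regularization. Manuscript, n.d.

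A. Atanasov, J. Zavatone-Veth, and C. Pehlevan. Risk and cross validation in ridge regression with correlated samples. arXiv preprint, 2024.

L. Bachschmid-Romano and M. Opper. Learning of couplings for random asymmetric kinetic Ising models revisited: Random correlation matrices and learning curves. *J. Stat. Mech.*, 2015.

Z. Bai and W. Zhou. Large sample covariance matrices without independence structures in columns. *Statistica Sinica*, 2008.

A. Bandeira, M. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 2023.

A. Bandeira, G. Cipolloni, D. Schröder, and R. van Handel. Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv preprint, 2024.

S. Chatterjee. A generalization of the Lindeberg principle. *Ann. Probab.*, 2006.

E. Dobriban and S. Wager. High-dimensional asymptotics of prediction: Ridge regression and classification. *Ann. Statist.*, 2018.

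U. Haagerup and S. Thorbjørnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann. of Math.*, 2005.

D. Hsu, S. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 2012.

Y. Jedra and A. Proutiere. Finite-time identification of stable linear systems: Optimality of the least-squares estimator. arXiv:2003.07937, 2020.

D. Jekel. An elementary approach to free entropy theory for convex potentials. *Anal. PDE*, 2020.

F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.*, 1999.

H. Liu, A. Aue, and D. Paul. On the Marčenko–Pastur law for linear time series. *Ann. Statist.*, 2015.

A. Mikusheva and M. Sølvsten. Linear regression with weak exogeneity. *Quantitative Economics*, 2025.

A. Nica and R. Speicher. *Lectures on the Combinatorics of Free Probability*. Cambridge University Press, 2006.

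A. Pope. Biases of estimators in multivariate non-Gaussian autoregressions. *J. Time Ser. Anal.*, 1990.

G. Popescu. Isometric dilations for infinite sequences of noncommuting operators. *Trans. Amer. Math. Soc.*, 1989.

S. Wagner, R. Couillet, M. Debbah, and D. Slock. Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback. *IEEE Trans. Inf. Theory*, 2012.

Y. Zhou and S. Tu. CLT-optimal parameter error bounds for linear system identification. arXiv:2604.21270, 2026.

## A APPENDIX / SUPPLEMENTAL MATERIAL

We use three known results. Let $A_0,A_1,\dots$ be finitely many Hermitian $N\times N$ matrices. Put $X=A_0+\sum_{i\ge1}A_ig_i$ with independent standard Gaussian $g_i$, and $X^{\rm f}=A_0+\sum_{i\ge1}A_is_i$ with free semicircular $s_i$. Let $\mathcal C(V)=\sum_{i\ge1}A_iVA_i$.

**F1** (Haagerup & Thorbjørnsen, 2005). If $X^{\rm f}$ is invertible, then $V=\tau((X^{\rm f})^{-1})$ satisfies $(A_0-\mathcal C(V))V=I$. This is their resolvent equation with the spectral parameter sent to zero.

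**F2** (Lehner, 1999). $\max\operatorname{sp}X^{\rm f}=\inf_{V\succ0}\lambda_{\max}(V^{-1}+A_0+\mathcal C(V))$.

**F3** (Bandeira et al., 2024). Let $\sigma^2=\|\mathcal C(I)\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. With probability at least $1-e^{-t^2}$, the Hausdorff distance between $\operatorname{sp}X$ and $\operatorname{sp}X^{\rm f}$ is at most a universal constant times $\sqrt{v\sigma}(\log N)^{3/4}+vt$.

### A.1 PROOF OF THEOREM 1

*Proof.* Fix $R>0$ with $R\ge2\|\Omega\|/\alpha$. The ball $\mathcal B=\{\|\theta\|\le R\}$ is convex and complete for the inner product $\langle X,X'\rangle=\operatorname{Re}\operatorname{tr}(XX'^*)$. Define

$$g(\theta)=\theta\Omega_{zz}+\mu\varphi(\theta)-\Omega_{xz}.$$

The functions $(1+s)^{q-1}$ and $(1+s)^q$ are holomorphic near $[0,R^2]$, and the denominator of $M$ is at least one. By Cauchy's formula and the resolvent identity, $\varphi$ is Lipschitz on $\mathcal B$ in both $\|\cdot\|$ and $\|\cdot\|_F$. Its Lipschitz constant depends only on $R$ and $q$.

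Hölder's inequality gives $\epsilon\|X\|_q\ge\mu\operatorname{tr}(M(\theta)X)$ for $X\succeq0$, with equality at $X=I+\theta\theta^*$. Also $M(\theta)\succeq(1+R^2)^{1-q}I$ on $\mathcal B$. Hence the objective $f$ satisfies, for $\theta\in\mathcal B$ and every $\Delta$,

$$f(\theta+\Delta)\ge f(\theta)+2\langle g(\theta),\Delta\rangle+\alpha(1+R^2)^{1-q}\|\Delta\|_F^2. \tag{15}$$

So $g$ is strongly monotone and Lipschitz on $\mathcal B$. The metric projection onto $\mathcal B$ is $\mathcal P(X)=\min\{1,R(XX^*)^{-1/2}\}X$. For a small step $\beta$, the map

$$\theta\mapsto\mathcal P(\theta-\beta g(\theta)) \tag{16}$$

is a strict contraction in $\|\cdot\|_F$. The step and the contraction factor depend only on $R,\alpha,q$ and upper bounds for $\mu$ and $\|\Omega\|$.

Let $\theta$ be the fixed point, so that $\langle g(\theta),\theta'-\theta\rangle\ge0$ for all $\theta'\in\mathcal B$. For $0<s<\|\theta\|$, let $e\ne0$ be the spectral projection of $\theta\theta^*$ onto $[s^2,\infty)$. Taking $\theta'=(I-e)\theta$ gives

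$$\Big[\min\operatorname{sp}\Omega_{zz}+\mu\Big(\frac{1+s^2}{1+\|\theta\|^2}\Big)^{q-1}\Big]s^2\operatorname{tr}e\le\|\Omega\|\,\|\theta\|\operatorname{tr}e.$$

Divide by $\operatorname{tr}e>0$ and let $s\uparrow\|\theta\|$. We obtain $\|\theta\|\le\|\Omega\|/\alpha<R$, and therefore $g(\theta)=0$. By (15), $\theta$ is the unique global minimizer. □

### A.2 PROOF OF COROLLARY 1

*Proof.* Write $\Omega^{\rm per}=YY^*$, and define $\mathcal S(P)=\tau(YPY^*)$ and $\mathcal S'(D)=\tau(Y^*DY)$. The Fourier basis diagonalizes the cyclic shift. Thus, for real symmetric $D$, the matrix $\mathcal S'(D)$ is symmetric circulant with eigenvalues $\operatorname{tr}(DF_j)/T$. For symmetric circulant $P$ with eigenvalues $\lambda_j$, we have $\mathcal S(P)=\frac1T\sum_j\lambda_jF_j$.

First let $\epsilon>0$, and put $J=s^{-1}I_n\oplus\epsilon I_d$ for $s>0$. Apply F1 to $\begin{bmatrix}J&Y\\Y^*&-I\end{bmatrix}$. The off-diagonal blocks of its inverse are odd in the semicircular variables, so $\tau$ annihilates them. Consequently, $R_s=\tau((J+\Omega^{\rm per})^{-1})$ satisfies

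$$R_s=\Big(J+\frac1T\sum_j\frac{F_j}{1+\operatorname{tr}(F_jR_s)/T}\Big)^{-1}. \tag{17}$$

For any $\Omega\succeq0$, block inversion gives, as $s\downarrow0$,

$$(J+\Omega)^{-1}=0\oplus(\Omega_{zz}+\epsilon I)^{-1}+s\,G(\theta(\Omega))+\mathcal O(s^2).$$

Apply this to both sides of (17). Put $Q=\tau((\Omega^{\rm per}_{zz}+\epsilon I)^{-1})$ and $\overline G=\tau(G(\theta))$, where $\theta=\theta(\Omega^{\rm per})$. The terms of order zero give (6). The terms of order one give

$$\overline G=G(\theta^\circ)+0\oplus\Psi,\qquad\Psi=\frac1{T^2}\sum_j\lambda_j^2\operatorname{tr}(F_j\overline G)\,Qf_jQ.$$

This is (7). Reading off the blocks yields $\tau(\theta)=\theta^\circ$ and $\tau(\theta^*\theta)=\theta^{\circ\top}\theta^\circ+\Psi$, which proves (8). The case $\epsilon=0$ follows by letting $\epsilon\downarrow0$.

For uniqueness, write (6) as $Q=\Phi(Q)$. The map $\Phi$ is monotone, and $\Phi(tQ)\prec t\Phi(Q)$ for $t>1$. Given two solutions, let $t$ be minimal with $Q'\preceq tQ$. If $t>1$, then $Q'\preceq\Phi(tQ)\prec tQ$, a contradiction. So $Q'\preceq Q$, and equality follows by symmetry.

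The linear part $\mathcal T$ of (7) preserves positive semidefiniteness, and

$$Q-\mathcal T(Q)=Q\Big(\epsilon I+\frac1T\sum_j\lambda_j^2f_j\Big)Q\succ0.$$

Its spectral radius is therefore below one, so (7) has a unique solution. □

### A.3 PROOF OF PROPOSITION 1

*Proof.* Submultiplicativity gives $\sum_k(1+k)\|(A^\star)^k\|\le K^2$. Hence $\sum_k(1+k)\|H_k\|\le C$. By A2, $n\le d\le Cn$ and $d\le CT$.

**(i).** For unit vectors $u,v$, put $a_t=u^\top\xi_t$ and $b_t=v^\top\xi_t$. For any lag $j\ge1$, any range of times and $|\lambda|\le c$, A3 and Cauchy–Schwarz give

$$\mathbb Ee^{\lambda\sum a_tb_{t-j}}\le\big(\mathbb Ee^{2K\lambda^2\sum b_t^2}\big)^{1/2}\le e^{C\lambda^2T}.$$

The same final bound holds for $\sum(a_tb_t-u^\top v)$, a sum of conditionally sub-exponential martingale differences. By (2) and convexity, it holds for $Tv^\top(\widehat\Omega-\Omega^\star)v$ for every unit $v\in\mathbb R^{n+d}$. Chernoff's bound and a $1/4$-net prove the tail estimate. The argument applies equally to each partial sum $\frac1T\sum_{s<t}(y_sy_s^\top-\mathbb Ey_sy_s^\top)$.

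Split $\Xi^{\rm f}=\Xi_1+\Xi_2^*$ into its creation and annihilation parts. The relations for $\ell$ give $\Xi_1^*\Xi_1=(d/T)I$ and $\Xi_2^*N\Xi_2=(\operatorname{tr}N/T)I$ for every scalar $T\times T$ matrix $N$. Therefore

$$\|\Xi^{\rm f}N\Xi^{{\rm f}*}-(\operatorname{tr}N/T)I\|\le\big(2\sqrt{d/T}+d/T\big)\|N\|.$$

Summing over lags, each of $\Omega^{\rm f}$ and $\Omega^{\rm per}$ is within $C\sqrt{d/T}$ of its image under $\tau$. Note that $\tau(\Omega^{\rm f})=\Omega^\star$.

The $k$th powers of the two shifts differ in at most $k$ entries, and $\|\Xi^{\rm f}N\|_F^2=(d/T)\|N\|_F^2$. This gives $\|\Omega^{\rm per}-\Omega^{\rm f}\|_F\le C\sqrt{d/T}$. Since $\|\tau(X)\|\le\|X\|_F$, the bound on $\|\Omega^{\rm per}-\Omega^\star\|$ follows.

**(ii).** By (2), the trace of a word is a combination of terms

$$\Phi(\Xi)=\operatorname{tr}\prod_{i=1}^kD_i\,\Xi\,N_i\,\Xi^\top,$$

with deterministic contractions $D_i,N_i$ and coefficients of total modulus at most $C^k$. A net argument gives $\mathbb P(\|\Xi\|>C(1+s))\le e^{-s^2T}$. Hence $\mathbb E(1+\|\Xi\|)^j\le C^j$ for $j\le8T$.

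Let $\Xi'$ be an independent matrix with i.i.d. $\mathcal N(0,1/T)$ entries. Replace the noise vectors by their Gaussian counterparts one at a time, starting from the last. Consecutive hybrids have the form $\Xi_0+\zeta e_t^\top/\sqrt T$ and $\Xi_0+\zeta'e_t^\top/\sqrt T$, with $\zeta,\zeta'$ padded by zeros. The matrix $\Xi_0$ contains only predecessors of $\zeta$ and independent Gaussian vectors. So both $\zeta$ and $\zeta'$ satisfy A3 given $\Xi_0$. The moment bound above applies to $\Xi_0$ and, conditionally, to $\zeta/\sqrt T$ and $\zeta'/\sqrt T$.

Expand $\Phi$ into $4^k$ terms. The term containing only $\Xi_0$ is unchanged by the replacement. Every other term is a product of at most $2k$ scalars of the forms

$$\zeta^\top E\zeta/T,\qquad \zeta^\top Ee_t/\sqrt T,\qquad e_t^\top Ee_t.$$

The matrices $E$ depend only on $\Xi_0$, and the product of their norms is at most $(1+\|\Xi_0\|)^{2k}$.

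By A3, replacing $\zeta$ by $\zeta'$ changes each scalar by at most $C\|E\|/\sqrt T$ in conditional $L^2$. Telescoping the product and applying Cauchy–Schwarz, one replacement changes $\Phi$ by at most $C^k/\sqrt T$ in $L^1$. There are at most $2T$ replacements. By independence and Jensen's inequality,

$$\mathbb E|\Phi(\Xi)-\mathbb E\Phi(\Xi')|\le\mathbb E|\Phi(\Xi)-\Phi(\Xi')|\le C^k\sqrt T.$$

Wick's formula writes $\mathbb E\Phi(\Xi')$ as a sum over pairings of its $2k$ Gaussian factors. The noncrossing pairings sum to $\Phi(\Xi^{\rm f})$. Each pairing contributes $T^{-k}$ times a product of $\nu$ traces of contractions. Here $\nu$ is the number of vertices obtained by gluing the sides of a $2k$-gon according to the pairing. The resulting graph is connected and has $k$ edges. Thus $\nu=k+1$ only if it is a tree, in which case the pairing is noncrossing.

Put $N=\max\{d,T\}\ge k$, and let $Z$ be a standard Gaussian $k\times k$ matrix. The crossing pairings contribute at most

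$$T^{-k}\sum_{\rm crossing}N^\nu\le\Big(\frac N{kT}\Big)^k\sum_{\rm all}k^\nu=\Big(\frac N{kT}\Big)^k\mathbb E\operatorname{tr}(ZZ^\top)^k\le C^k.$$

So the quantity in (ii) is at most $C^k\sqrt T/n$. By (i), it is also at most $C^k\sqrt{n/T}$. The geometric mean of these bounds is $C^kn^{-1/4}$.

**(iii).** Constants in this part may depend on $k$. A sum of products can be written as a row, times a product of block diagonal matrices, times a column. Hence $\Pi\Pi^*=X_1\cdots X_l$ with $2\le l\le C$, where each factor has boundedly many blocks. Each block is $Y$, $Y^*$ or a bounded deterministic matrix.

For real $\lambda$, let $\mathcal L_\lambda$ have diagonal blocks $\lambda I,I,\dots,I$ and blocks $-X_i$ in the cyclic positions $(i,i+1)$. Block elimination gives

$$\mathcal L_\lambda=U\big[(\lambda I-\Pi\Pi^*)\oplus I\big]U'.$$

The matrices $U,U'$ and their inverses have norm at most $C$ when $\|Y\|\le C$. This holds in the free model, and with probability at least $1-e^{-T}$ for the data. Therefore

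$$\|\mathcal L_\lambda^{-1}\|^{-1}\asymp\min\{1,\operatorname{dist}(\lambda,\operatorname{sp}\Pi\Pi^*)\}, \tag{18}$$

where the left side is zero if $\mathcal L_\lambda$ is not invertible.

The left side is the distance from zero to the spectrum of the dilation of $\mathcal L_\lambda$. This dilation is a Gaussian matrix with $N\le CT$, $\sigma\le C$ and $v\le C/\sqrt T$. By F3, the left sides of (18) for the two models differ by $o(1)$ in probability.

Apply this on a grid of fixed mesh $\kappa$ in an interval $[0,C]$ containing both spectra of $\Pi\Pi^*$. For small $\kappa$, (18) shows that the spectra are within Hausdorff distance $C\kappa+o(1)$. Since $\kappa$ is arbitrary, the claim follows. □

### A.4 PROOF OF THEOREM 2

*Proof.* We have $\Gamma\succeq I/(2K)$. Choose $C_0$ so that the deviations in Proposition 1(i), with $s=d$, are at most $1/(4K)$ when $T\ge C_0d$. By A4, on $\mathcal G$ each of $\widehat\Omega,\Omega^{\rm f},\Omega^{\rm per}$ satisfies

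$$\|\Omega\|\le C,\qquad\Omega_{zz}+\mu I\succeq cI. \tag{19}$$

We may therefore use Appendix A.1 with a common constant $R\ge\|\theta^\star\|$. For the data and for the free trajectory, put

$$\Lambda=\Omega_{xz}-\theta^\star\Omega_{zz}=\frac1T\sum_tw_tz_t^*.$$

The first expression vanishes at $\Omega^\star$, so $\|\Lambda\|\le C\|\Omega-\Omega^\star\|$. When $\Omega_{zz}$ is invertible, (4) reads

$$\theta(\Omega)-\theta^\star=\big(\Lambda-\mu\varphi(\theta(\Omega))\big)\Omega_{zz}^{-1}. \tag{20}$$

**Step 1: part (c) and the periodic model.** Proposition 1(i) with $s=\log(1/\delta)$, Theorem 1 and (20) give (12).

In the free model, $w_t$ is uncorrelated with $z_t$ and with $w_s$ for $s\ne t$. The noncrossing Wick formula gives, for deterministic $D$,

$$\tau(\Lambda)=0,\qquad\|\Lambda D\|_F^2=\operatorname{tr}\Sigma_w\operatorname{tr}(D^\top\Gamma D)/T. \tag{21}$$

The map $g$ is strongly monotone and Lipschitz, and $g(\theta^\star)=\mu\varphi(\theta^\star)-\Lambda$. Hence

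$$\|\theta^{\rm f}_T-\theta^\star\|_F^2\asymp\|\Lambda-\mu\varphi(\theta^\star)\|_F^2\asymp nd/T+\mu^2\|\theta^\star\|_F^2.$$

This proves (11).

Strong monotonicity also gives $\|\theta(\Omega^{\rm per})-\theta^{\rm f}_T\|_F\le C\|\Omega^{\rm per}-\Omega^{\rm f}\|_F\le Cr$. For $q=1$, it follows that $\mathcal E_T(\epsilon)$ differs from $\|\theta^{\rm f}_T-\theta^\star\|_F^2$ by at most $C\sqrt n\,r^2$. This is negligible in (9).

To prove (9) and (10), fix $r_0=c\eta^2$ with $c$ small. We treat $r\ge r_0$ and $r<r_0$ separately.

**Step 2: the case $r\ge r_0$.** A *trace polynomial* is a fixed expression formed from the blocks of $\Omega$, from $\theta^\star$ and from $\mu$. The allowed operations are linear combinations, products, adjoints and $n^{-1}\operatorname{tr}$.

Consider the bounded functions of $\Omega$ that are operator-norm limits of trace polynomials, uniformly over (19), over systems and over both algebras. This class is closed under the operations just listed. By the Weierstrass theorem, it is also closed under continuous functional calculus of self-adjoint elements. It therefore contains every iterate of (16) started at zero.

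These iterates converge geometrically in $n^{-1/2}\|\cdot\|_F$. Hence $n^{-1}\|\theta(\Omega)-\theta^\star\|_F^2$ is uniformly within $\eta r_0^2/4$ of a fixed polynomial in $\mu$ and in normalized traces of words. Proposition 1(ii) and Markov's inequality prove (9) for large $n$.

For $q=1$, we have $\theta(\Omega)=\Omega_{xz}(\Omega_{zz}+\mu I)^{-1}$. A Neumann series with $k=\mathcal O(\log(1/\eta))$ terms gives the required accuracy. The resulting words have length $\mathcal O(k)$ and coefficients of total modulus at most $C^k$. Thus $n\ge\eta^{-C}$ suffices.

For (10), note that $\theta(\Omega)$ is a fixed point of

$$\theta\mapsto\big(\Omega_{xz}-\mu(\varphi(\theta)-\theta)\big)(\Omega_{zz}+\mu I)^{-1}.$$

This map is constant if $q=1$. If $\mu\le c$, it is a strict contraction of $\mathcal B$ in operator norm. So $\theta(\Omega)-\theta^\star$ itself belongs to the class above. Approximate it within $\eta r_0/4$ by a trace polynomial. By Proposition 1(ii), the traces in this polynomial can be replaced by their values at $\Omega^{\rm f}$, with an error tending to zero in probability. Proposition 1(iii) then proves (10).

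**Step 3: the case $r<r_0$, Frobenius norm.** Now $\Omega_{zz}\succeq I/(4K)$ and $\|\Omega_{zz}-\Gamma\|\le Cr$. Equation (20) first gives $\|\theta(\Omega)-\theta^\star\|\le Cr$. Since $\varphi$ is Lipschitz, it then gives

$$\|\theta(\Omega)-\theta^\star-(\Lambda\Gamma^{-1}-D)\|\le Cr^2,\qquad D=\mu\varphi(\theta^\star)\Gamma^{-1}. \tag{22}$$

This holds in the free model and on $\mathcal G$. Together with (21), it proves (13).

For the data, let $v_t=\Gamma^{-1}z_t$ and $U_t=\frac1T\sum_{s<t}w_sv_s^\top-D$. Then

$$\|U_T\|_F^2=\|D\|_F^2+\frac{\operatorname{tr}\Sigma_w}T\operatorname{tr}(\Gamma^{-2}\widehat\Omega_{zz})+\frac2T\sum_tw_t^\top U_tv_t+\frac1{T^2}\sum_t(|w_t|^2-\operatorname{tr}\Sigma_w)|v_t|^2.$$

The tail bound for partial sums in Appendix A.3 gives $\mathbb E\|U_t\|^4\le Cr^4$, and Minkowski's inequality gives $\mathbb E|v_t|^4\le Cd^2$. The last two sums are therefore martingales with variances at most $Cr^2d/T$ and $C(d/T)^3$. By Chebyshev's inequality, both are at most $C\sqrt n\,r^2$ in modulus with probability at least $1-1/n$.

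On $\mathcal G$, the second term is within $Cnr^3$ of $\operatorname{tr}\Sigma_w\operatorname{tr}\Gamma^{-1}/T$. So the left side of (9) is at most $Cnr^2(r+n^{-1/2})$, which proves (9).

**Step 4: the case $r<r_0$, operator norm.** For an $n\times d$ matrix $Z$, define

$$\mathcal N(Z)=\|T^{-1/2}\Sigma_w^{1/2}Z\Gamma^{-1/2}-D\|.$$

By (22), in each model the operator-norm error is $\mathcal N(\sqrt T\,\Sigma_w^{-1/2}\Lambda\Gamma^{-1/2})+\mathcal O(r^2)$. We connect the two values in four comparisons.

*From the data to Gaussian entries.* We use the classical device of completing the variance of a martingale. Choose $\kappa=C\sqrt{d/T}$ so that $(1-\kappa)\Gamma\preceq\widehat\Omega_{zz}\preceq(1+\kappa)\Gamma$ on $\mathcal G$. Let $\tilde z_t=z_t$ if $\frac1T\sum_{s\le t}z_sz_s^\top\preceq(1+\kappa)\Gamma$, and $\tilde z_t=0$ otherwise. With an independent standard Gaussian matrix $Z'$, put

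$$X=\frac1T\sum_tw_t\tilde z_t^\top+\frac1{\sqrt T}\Sigma_w^{1/2}Z'\Big((1+\kappa)\Gamma-\frac1T\sum_t\tilde z_t\tilde z_t^\top\Big)^{1/2}.$$

The summands are conditionally centered Gaussian, and their conditional covariances have a deterministic sum. The exponential martingale for the characteristic function shows that $X=\sqrt{(1+\kappa)/T}\,\Sigma_w^{1/2}Z\Gamma^{1/2}$ with $Z$ standard Gaussian. On $\mathcal G$ we have $\tilde z_t=z_t$ for all $t$. Also $\|Z\|,\|Z'\|\le C\sqrt d$ with probability at least $1-e^{-d}$. On these events the data value is $\mathcal N(Z)+\mathcal O(r^{3/2})$.

*From Gaussian to semicircular entries.* Apply F3 to the dilation of the matrix defining $\mathcal N(Z)$. Here $N=n+d$, $\sigma\le C\sqrt{d/T}$ and $v\le C/\sqrt T$. With probability at least $1-1/n$, passing to free semicircular entries changes $\mathcal N$ by at most $Crn^{-1/4}(\log n)^{3/4}$.

*From semicircular to circular entries.* A circular variable is $(s+is')/\sqrt2$, with $s,s'$ free semicircular. The covariance maps of the two dilations have the same diagonal blocks. Their off-diagonal blocks differ by a transposition term of norm at most $\beta^2\|V\|$, where $\beta=C/\sqrt T$. In F2, replace a candidate $V$ by $(V^{-1}+\beta I)^{-1}$, which is at most both $V$ and $I/\beta$. This shows that the two values of $\mathcal N$ differ by at most $2\beta\le Cr/\sqrt n$.

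*From circular entries to the free trajectory.* Let $a_{ti},b_{tj}\in\mathbb R^{dT}$ express the coordinates of $\Sigma_w^{-1/2}w_t$ and $\Gamma^{-1/2}z_t$ in terms of the whitened noise. By causality, $a_{ti}^\top b_{sj}=0$ unless $s>t$. The $(i,j)$ entry of $\sqrt T\,\Sigma_w^{-1/2}\Lambda\Gamma^{-1/2}$ is therefore

$$V_{ij}+V_{ij}'^*+T^{-1/2}\sum_t\ell(a_{ti})\ell(b_{tj})^*,$$

where

$$V_{ij}=T^{-1/2}\sum_t\ell(a_{ti})\ell(b_{tj}),\qquad V'_{ij}=T^{-1/2}\sum_t\ell(b_{tj})\ell(a_{ti}).$$

The mixed term comes from $Y_1Y_1^*$, with $Y_1=\sum_kH_k\Xi_1S^k$. It changes $\mathcal N$ by at most $C\|Y_1\|^2\le Cr^2$.

The $a_{ti}$ are orthonormal, and $\frac1T\sum_tb_{tj}^\top b_{tj'}=\delta_{jj'}$. So each of the families $V$ and $V'$ consists of isometries with orthogonal ranges. Moreover $V_{ij}^*V'_{i'j'}=0$, since a nonzero summand would require both $s>t$ and $t>s$. All these isometries raise the Fock degree. By the Wold decomposition (Popescu, 1989), they are jointly unitarily equivalent to a multiple of a family of creation operators. Thus $(V_{ij}+V_{ij}'^*)$ is a multiple of the standard Fock realization of a free circular family, and gives the same value of $\mathcal N$.

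Adding the four comparisons bounds the left side of (10) by $Cr\big(\sqrt r+n^{-1/4}(\log n)^{3/4}\big)$. This is at most $\eta r$ for large $n$. □

### A.5 PROOF OF COROLLARY 2

*Proof.* Here

$$F_j=f(\omega_j)\begin{bmatrix}1&\cos\omega_j\\\cos\omega_j&1\end{bmatrix}\otimes I_n,\qquad f(\omega)=|e^{i\omega}-a|^{-2}.$$

By uniqueness and orthogonal invariance, $Q=\varrho I$ and $\Psi=\psi I$. Their representations in Appendix A.2 give $c\le\varrho\le C$ and $0\le\psi\le C$. Along convergent subsequences, the averages in (6) and (7) become averages $\langle\cdot\rangle$ over the circle. The uniqueness proof also applies to these limiting equations, so it suffices to exhibit a solution.

Put

$$\kappa=\frac{1+a^2}{1+b^2-\gamma h(1-b^2)},\qquad\varrho=h\kappa(1-b^2).$$

Then $\kappa b=a$ and $|e^{i\omega}-a|^2+\gamma\varrho=\kappa|e^{i\omega}-b|^2$. Hence the weight $\lambda=1/(1+\gamma\varrho f)$ satisfies $\lambda f=\kappa^{-1}|e^{i\omega}-b|^{-2}$. It follows that $\varrho(\langle\lambda f\rangle+\epsilon)=1$ and $\theta^\circ=hbI$.

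Summing geometric series gives

$$\langle|e^{i\omega}-b|^{-4}\rangle=\frac{1+b^2}{(1-b^2)^3},\qquad\langle\cos\omega\,|e^{i\omega}-b|^{-4}\rangle=\frac{2b}{(1-b^2)^3}.$$

So (7) becomes

$$\psi=\frac{\gamma h^2}{1-b^2}\big[(1+b^2)(1+h^2b^2+\psi)-4hb^2\big].$$

Solving for $\psi$ and applying Theorem 2(a) proves (14). The value $h=1$ is allowed when $\gamma<1/C_0$.

For small $\gamma$, the implicit function theorem gives $b=a(1-\gamma h)+\mathcal O(\gamma^2)$. Thus $e(h,\gamma)=a^2(1-h)^2+\gamma e_1(h,\gamma)$, where $e_1$ is smooth for $h\in[0,1]$ and

$$e_1(h,0)=2a^2h^2(1-h)+\frac{h^2\big[(1+a^2)(1+h^2a^2)-4ha^2\big]}{1-a^2}.$$

Since $\partial_he_1(1,0)=2(1-3a^2)$, we obtain

$$\partial_he=-2a^2(1-h)+\gamma\big[2(1-3a^2)+\mathcal O(1-h)+\mathcal O(\gamma)\big].$$

If $a^2<1/3$, this is positive at $h=1$ for small $\gamma$, so a small positive radius reduces the error. If $a^2>1/3$, it is negative on all of $[0,1]$ for small $\gamma$. Every $\epsilon>0$ corresponds to some $h\in(0,1)$ by continuity, so every positive radius increases the error. □
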